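\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{bm,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem-non}{Theorem}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxi}{\bm{x}^{(i)}}
\newcommand{\yi}{y^{(i)}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CL}{\mathfrak{C}(\Lambda)}
\newcommand{\G}{\mathcal{G}_{r,m}}
\newcommand{\hmix}{h_{\mathsf{mix}}}
\newcommand{\hth}{h_{\mathsf{th}}}
\DeclareMathOperator{\RZ}{RZ}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sample-Optimal Predictive Surrogates for Noisy Quantum Processors at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
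A predictive surrogate is a classical model that is trained on data from a quantum processor and then predicts its mean values at new parameter settings. For noisy circuits of Clifford gates and $d$ tunable rotations, the guarantee of Liao \emph{et al.} needs about one training example per retained frequency. This amounts to at least $(2d/\Lambda)^{\Lambda}$ examples, where the truncation degree $\Lambda$ grows as the noise weakens. We prove that, at every fixed accuracy, the \emph{logarithm} of this number is necessary and sufficient. The upper bound uses the same random single-snapshot data, and holds for unknown circuits, arbitrary initial states and any number of qubits. With no assumption on noise or gradients it gives $\Theta(d)$ examples. The proof rests on a new entropy inequality for Pauli paths, which shows that only $\mathcal{O}(\Lambda)$ of the angles matter. The constant in the upper bound grows rapidly with the accuracy, so we also analyze a second surrogate whose sample size, at constant noise rate, is logarithmic in $d$ and polynomial in the inverse error.
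\end{abstract}

\maketitle

\section{Introduction}

Time on a large quantum processor is expensive, yet variational optimization and phase identification call for mean values at a great many parameter settings. A predictive surrogate uses the processor only once, to collect training data, and answers all later requests classically. Its quantum cost is therefore the size of the training set.

For circuits of Clifford gates and $d$ independently tunable $\RZ$ gates, Du, Hsieh and Tao~\cite{du} constructed a kernel surrogate from classical shadows. Liao \emph{et al.}~\cite{liao} extended it to Pauli noise and tested it on a superconducting processor. This surrogate keeps the set $\CL$ of trigonometric monomials of degree at most $\Lambda$, and its guarantee requires about $|\CL|\ge(2d/\Lambda)^\Lambda$ examples. Unless gradients are small, $\Lambda$ is inversely proportional to the noise rate, so the cost grows exponentially as the hardware improves. Bounds based on the sparsity or the entropy of the spectrum~\cite{fontana-cs,schreiber,wang} can also be exponential in $\Lambda$, already for one qubit. This leaves a basic question:
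\begin{center}
\textit{How many runs of a noisy processor does a predictive surrogate really need?}
\end{center}

Here we settle this question for every fixed accuracy. The answer is
\[
\Theta(\log|\CL|)=\Theta\big(\Lambda\log(2d/\Lambda)\big).
\]
We study two surrogates, both trained on exactly the data used in Ref.~\cite{liao}.

The first surrogate, $\hmix$, attains the optimal rate. It is a combination of small quantum circuits, each with a constant number of qubits and $\mathcal{O}(\Lambda)$ rotations, evaluated classically. Our main technical result is that such combinations approximate the mean values of any processor in the model, whatever its width, depth and initial state.

The second surrogate, $\hth$, discards the small coefficients of the kernel surrogate. It is not optimal in $\Lambda$, but its sample size is logarithmic in $d$ and it remains useful at high accuracy.

\section{Main results}

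\subsection{Problem setup}

We adopt the model of Ref.~\cite{liao}. An arbitrary $N$-qubit state $\rho_0$ passes through $U(\bx)=\RZ(x_1)V_1\cdots\RZ(x_d)V_d$, where the $V_l$ are Clifford circuits. Each $V_l$ is followed by an arbitrary Pauli channel. Each rotation is followed by a one-qubit Pauli channel with error probabilities $p_X,p_Y,p_Z$, where $p_X+p_Z$ and $p_Y+p_Z$ are at most $1/2$. We write $\gamma=2(\min\{p_X,p_Y\}+p_Z)$ for the noise rate and $\tilde\rho(\bx)$ for the output state.

The observable $O=\sum_Pc_PP$ is a sum of Pauli strings of weight at most $K$, with $\sum_P|c_P|\le B$. (A general sum of $K$-local terms $O_i$ qualifies with $B=2^K\sum_i\|O_i\|_\infty$.) The target is $f(\bx)=\Tr(\tilde\rho(\bx)O)$, and the prediction error of a surrogate $h$ is
\[
\mathsf{R}(h)=\|h-f\|^2=\E_{\bx\sim\mathrm{Unif}[-\pi,\pi]^d}|h(\bx)-f(\bx)|^2 .
\]
The learner does not know $\rho_0$, the Clifford gates or the noise channels. It receives $n$ independent uniform inputs $\bxi$, each with one Pauli-based classical-shadow snapshot of $\tilde\rho(\bxi)$~\cite{shadow}. The snapshot yields a label $\yi$ with
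\begin{equation}\label{eq:label}
\E[\yi\mid\bxi]=f(\bxi),\qquad|\yi|\le3^KB .
\end{equation}

For $\bomega\in\{0,\pm1\}^d$, let $\Phi_{\bomega}(\bx)$ be the product over $l$ of $1$, $\cos x_l$ or $\sin x_l$, according as $\omega_l=0$, $1$ or $-1$. Let $\CL=\{\bomega:\|\bomega\|_0\le\Lambda\}$, and let $f_{\le\Lambda}$ be the part of the expansion of $f$ with $\bomega\in\CL$. Our upper bounds assume only that the integer $1\le\Lambda\le d$ satisfies
\begin{equation}\label{eq:tail}
\|f-f_{\le\Lambda}\|^2\le\epsilon/4 .
\end{equation}
If $\E_{\bx}\|\nabla f\|_2^2\le C$, then Eq.~\eqref{eq:tail} holds for
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{d,\ \Big\lceil\frac{4C}{\epsilon}\Big\rceil,\ \Big\lceil\frac1\gamma\ln\frac{2B}{\sqrt\epsilon}\Big\rceil\Big\}.
\end{equation}
The values $C=\infty$ and $\gamma=0$ are allowed. With this $\Lambda$, Theorem~1 of Ref.~\cite{liao} achieves $\mathsf{R}\le\epsilon$ with probability $1-\delta$ from
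\begin{equation}\label{eq:old}
n=|\CL|\,\frac{2B^29^K}{\epsilon}\log\frac{2|\CL|}{\delta}
\end{equation}
examples. This is the bound that we improve.

\subsection{Predictive surrogate $\hmix$}

Let $\G$ be the finite set of functions
\[
\bx\mapsto\langle0^r|W(\bx)^\dagger P\,W(\bx)|0^r\rangle,\qquad W(\bx)=\prod_{l\in J}e^{-ix_lG_l/2}.
\]
Here $J\subseteq[d]$ has at most $m$ elements, the factors are written in increasing order of $l$, and $P$ and the $G_l$ are signed Pauli strings on $r$ qubits. The hypothesis class is the scaled convex hull $\mathcal{H}=BM\conv\G$. The parameters $r$ and $M$ depend only on $\epsilon/B^2$, and $m$ is proportional to $\Lambda$.

The surrogate is built in two steps. First, the learner converts the snapshots into labels. Second, it takes as $\hmix$ any $h\in\mathcal{H}$ that minimizes $\frac1n\sum_i(h(\bxi)-\yi)^2$ to within $\epsilon/4$. The formal statement and the proof of the next theorem are in Supplementary Material (SM)~\ref{sm:upper}.

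\begin{theorem}[Informal]\label{thm:upper}
Suppose that Eq.~\eqref{eq:tail} holds. There is a constant $c$, depending only on $\epsilon/B^2$, such that
\[
n=c\cdot9^K\log\frac{|\CL|}{\delta}
\]
single-snapshot examples give $\mathsf{R}(\hmix)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

At fixed accuracy, the factor $|\CL|$ in Eq.~\eqref{eq:old} thus disappears. In terms of the noise rate, $d^{\mathcal{O}(1/\gamma)}$ examples become $\mathcal{O}(\gamma^{-1}\log d)$. In terms of a gradient bound $C\ge1$, $d^{\mathcal{O}(C)}$ examples become $\mathcal{O}(C\log d)$.

Taking $\Lambda=d$ shows that $\mathcal{O}(d)$ examples suffice with no assumption on noise or gradients. For noiseless circuits with $N_g$ gates, Ref.~\cite{du} placed the sample complexity between $\tilde\Omega(d)$ and $\tilde{\mathcal{O}}(d+NN_g)$ and asked for matching bounds. Theorem~\ref{thm:upper} removes the term $NN_g$ at fixed accuracy.

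The rate cannot be improved, as we prove in SM~\ref{sm:lower}.

\begin{theorem}[Informal]\label{thm:lower}
Let $B=1$ and let $\Lambda$ be as in Eq.~\eqref{eq:Lambda}. Any learner that achieves $\mathsf{R}\le\epsilon$ with probability $2/3$ on every processor in the model needs $\Omega(\epsilon^{-1}\log|\CL|)$ runs, even if it chooses its inputs and measurements adaptively.
\end{theorem}

\noindent\textbf{Remark.} The two theorems do not match in $\epsilon$. We obtain $c=2^{\mathcal{O}(B^2/\epsilon)}$ when $\rho_0$ is a mixture of stabilizer states, such as $|0\rangle^{\otimes N}$ or $|+\rangle^{\otimes N}$. For arbitrary $\rho_0$ our constant is doubly exponential. At fixed accuracy, training takes time polynomial in $|\CL|$, and a prediction takes time $\mathcal{O}(\Lambda)$ (SM~\ref{sm:time}).

\subsection{Predictive surrogate $\hth$}

The functions $\phi_{\bomega}=2^{\|\bomega\|_0/2}\Phi_{\bomega}$ are orthonormal. The kernel surrogate of Ref.~\cite{liao} equals $\sum_{\bomega\in\CL}b_{\bomega}\phi_{\bomega}$, where $b_{\bomega}=\frac1n\sum_i\yi\phi_{\bomega}(\bxi)$. We define $\hth$ by keeping only the terms with $|b_{\bomega}|>2^{-\Lambda/2}\epsilon/(2B)$.

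\begin{theorem}\label{thm:threshold}
Suppose that Eq.~\eqref{eq:tail} holds and $\epsilon\le B^2$. Then
\[
n=\mathcal{O}\Big(2^\Lambda\,\frac{9^KB^4}{\epsilon^2}\log\frac{|\CL|}{\delta}\Big)
\]
examples give $\mathsf{R}(\hth)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof, in SM~\ref{sm:threshold}, combines two known ideas. At constant noise rate, $2^\Lambda\le2(2B/\sqrt\epsilon)^{1/\gamma}$ is polynomial in $1/\epsilon$, whereas Eq.~\eqref{eq:old} gives only $d^{\mathcal{O}(\log(1/\epsilon))}$.

\section{Discussion and outlook}

At fixed accuracy, the quantum cost of a predictive surrogate is the logarithm of the number of relevant frequencies. Low degree alone does not explain this. If fixed small-angle gates are allowed, one probe qubit coupled weakly to $d$ rotated qubits has the mean value $\mathrm{Im}\prod_l(\cos\varphi+i\sin\varphi\cos x_l)$ with $\varphi=d^{-1/2}$. This function has $C\le1$, but every $\cos x_l$ has a coefficient of order $d^{-1/2}$, so $\Omega(d)$ angles matter. Our entropy inequality shows that Clifford gates and uniformly random rotations cannot imitate such weak couplings.

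Several questions remain. We do not know whether $c$ can be made polynomial in $B^2/\epsilon$, and with the present constants $\hmix$ is of theoretical interest only. Nor do we reduce the training time. Finally, our proof needs independent angles, so it says nothing about the correlated parameters treated in Theorem~2 of Ref.~\cite{liao}.

\appendix
\renewcommand{\appendixname}{SM}

\section{Preliminary}

This section sets up the Pauli-path expansion (SM~\ref{sm:paths}) and reviews related work (SM~\ref{sm:review}). After replacing $O$ by $O/B$ and $\epsilon$ by $\epsilon/B^2$, we assume throughout the SM that $B=1$ and $0<\epsilon\le1$.

\subsection{Pauli paths and the trigonometric expansion}\label{sm:paths}

\noindent\textbf{Elementary landscapes.} An \emph{elementary landscape} is a function
\[
g(\bx)=\Tr\big(\rho\,W(\bx)^\dagger P\,W(\bx)\big),\qquad W(\bx)=e^{-ix_1G_1/2}\cdots e^{-ix_dG_d/2},
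\]
where $\rho$ is a state and $P,G_1,\dots,G_d$ are signed Pauli strings. Expand $O$ in Pauli strings, write each noise channel as a random Pauli error, and move all Clifford gates to the input. This shows that $f$ is a convex combination of elementary landscapes. If $\rho_0$ is a mixture of stabilizer states, each $\rho$ can be taken to be a pure stabilizer state. We write $\langle Q\rangle=\Tr(\rho Q)$.

\medskip
\noindent\textbf{Paths and leaves.} We identify Pauli strings, up to phase, with vectors in $\F_2^{2N}$. The form $[Q,R]$ is $1$ if $Q$ and $R$ anticommute and $0$ otherwise. A \emph{Lagrangian} is a maximal subspace of commuting strings. The map $\tau_G(Q)=Q+[G,Q]G$ is a linear involution that preserves the form. Every linear map $\sigma$ that preserves the form satisfies
\begin{equation}\label{eq:conj}
\sigma\tau_G=\tau_{\sigma G}\,\sigma .
\end{equation}

For $a\in\F_2^d$ define
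\[
Q_0=P,\qquad Q_l=\tau_{G_l}^{a_l}Q_{l-1},\qquad Q(a)=Q_d,\qquad s_l(a)=[G_l,Q_{l-1}],\qquad S(a)=\{l:s_l(a)=1\}.
\]
Changing bits outside $S(a)$ changes no $Q_l$. The subcubes $\{b:b|_{S(a)}=a|_{S(a)}\}$, called \emph{leaves}, therefore partition $\F_2^d$. Under the uniform measure $\mu$ on $\F_2^d$, the leaf of $a$ has mass $2^{-|S(a)|}$. Its frequency $\bomega$ has $\omega_l=(-1)^{a_l}$ on $S(a)$ and $\omega_l=0$ elsewhere. Distinct leaves have distinct frequencies.

Conjugation by a rotation about $G$ fixes $Q$ if $[G,Q]=0$, and otherwise gives $\cos x\,Q+\sin x\,iGQ$. Hence, as in Refs.~\cite{lowesa,nemkov},
\begin{equation}\label{eq:expansion}
g=\sum_{\text{leaves }\ell}\pm\langle Q(\ell)\rangle\,\Phi_{\bomega(\ell)},
\end{equation}
with signs that do not depend on $\rho$. For a union of leaves $X$, let $g_X$ be the corresponding partial sum. By orthogonality, $\|g_X\|^2=\E_{a\sim\mu}[\one_X(a)\langle Q(a)\rangle^2]$.

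\medskip
\noindent\textbf{Truncation.} We recall from Refs.~\cite{du,lowesa,liao} why Eq.~\eqref{eq:Lambda} implies Eq.~\eqref{eq:tail}. Write $f=\sum_{\bomega}\hat f_{\bomega}\phi_{\bomega}$. Then $\E\|\nabla f\|_2^2=\sum_{\bomega}\|\bomega\|_0\hat f_{\bomega}^2$, so $\|f-f_{\le\Lambda}\|^2\le C/\Lambda$. Also, for each Pauli term of $O$, the noise multiplies the coefficient of a leaf by a factor of modulus at most $(1-\gamma)^{|S|}$. Hence $\|f-f_{\le\Lambda}\|\le e^{-\gamma\Lambda}$.

\medskip
\noindent\textbf{Three averaging operations.} We use the following facts.
\begin{itemize}
\item[(a)] For $q\in[0,1]$, let $D_q$ multiply the coefficient of $\Phi_{\bomega}$ by $q^{\|\bomega\|_0}$. This is the average over shifting each angle by $\pi$, independently, with probability $(1-q)/2$.
\item[(b)] For $J\subseteq[d]$, shifting each angle outside $J$ by $\pi$ with probability $1/2$ deletes exactly the leaves with $S\not\subseteq J$. The result does not depend on those angles, so it is also the average over setting each of them to $0$ or $\pi$.
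\item[(c)] For a Lagrangian $L$, conjugating $\rho$ by a uniformly random element of $L$ deletes exactly the leaves with $Q\notin L$. The new input is a mixture of joint eigenstates of $L$.
\end{itemize}
A shift by $\pi$ inserts a Pauli gate, and commuting this gate to the observable only changes the signs of some $G_l$ and of $P$. So $\G$ is closed under such shifts, and $\conv\G$ is closed under (a) and (b). Note also that $0\in\G$ and $\G=-\G$.

\subsection{Literature review}\label{sm:review}

The related work falls into three groups.

\medskip
\noindent\textbf{Classical simulators.} The tree expansion in Eq.~\eqref{eq:expansion} and its damping by Pauli noise are taken from Fontana \emph{et al.}~\cite{lowesa} and Nemkov \emph{et al.}~\cite{nemkov}. Angrisani \emph{et al.}~\cite{angrisani} obtain average-case guarantees without noise for locally scrambling circuits. These methods need a description of the circuit, which our learner does not have.

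\medskip
\noindent\textbf{Learning-based surrogates.} The closest results are those of Refs.~\cite{du,liao}, stated above. Compressed sensing applies when the spectrum is sparse~\cite{fontana-cs,schreiber}. Wang, Du and Tao~\cite{wang} allow universal fixed gates and prove that $\tilde{\mathcal{O}}(2^{12\|f\|^2\mathcal{M}/\epsilon}d/\epsilon)$ examples suffice, where $\mathcal{M}$ bounds the entropy of the trigonometric spectrum. For the one-qubit function $\cos(x_1+\dots+x_\Lambda)$ this entropy is $\Lambda-1$. Their bound is then exponential in $\Lambda$ and linear in $d$, while ours is linear in $\Lambda$ and logarithmic in $d$. Lu \emph{et al.}~\cite{lu} obtain near-optimal bounds in a different regime, with few parameters that are shared by many gates.

\medskip
\noindent\textbf{Low-degree functions.} Friedgut~\cite{friedgut} showed that a Boolean function of total influence $I$ is $\epsilon$-close to a function of $2^{\mathcal{O}(I/\epsilon)}$ variables. Our Lemma~\ref{lem:prune} is of the same type and also discards variables of low influence, but it is linear in the degree and does not use hypercontractivity. Eskenazis and Ivanisvili~\cite{ei} learn bounded polynomials of fixed degree on the hypercube from $\mathcal{O}(\log d)$ examples by thresholding, and $\hth$ borrows their estimator. For general bounded polynomials of degree $\Lambda$ and large $d$, $\Omega(2^\Lambda\log d)$ examples are necessary~\cite{eis}.

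\section{Learnability of the predictive surrogate $\hmix$ (Proof of Theorem~\ref{thm:upper})}\label{sm:upper}

We first state the theorem formally and derive it from an approximation lemma and an estimation lemma. The subsections then prove these lemmas. The central argument is in SM~\ref{sm:prune} and SM~\ref{sm:entropy}.

Put $\eta=\epsilon/100$. Let $k=k(\eta)=\eta^{-\mathcal{O}(1/\eta)}$ be the integer in Lemma~\ref{lem:cover} below. If $\rho_0$ is known to be a mixture of stabilizer states, take $k=1$ instead. Set
\begin{equation}\label{eq:parameters}
r=2^{\lceil5k/\eta\rceil},\qquad M=2^k,\qquad m=\lfloor r\Lambda/\eta^2\rfloor,\qquad\mathcal{H}=M\conv\G .
\end{equation}

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:upper}]
Suppose that Eq.~\eqref{eq:tail} holds for an integer $1\le\Lambda\le d$, and let $0<\delta<1$. With the parameters in Eq.~\eqref{eq:parameters}, if
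\begin{equation}\label{eq:n}
n\ge1152\cdot9^KM^4\epsilon^{-2}\ln\big(4|\G|^2/\delta\big),
\end{equation}
then $\mathsf{R}(\hmix)\le\epsilon$ with probability at least $1-\delta$. The right-hand side of Eq.~\eqref{eq:n} is at most $2^{\mathcal{O}(k/\epsilon)}\,9^K\log(|\CL|/\delta)$.
\end{theorem-non}

\begin{lemma}[Approximation error]\label{lem:approx}
If Eq.~\eqref{eq:tail} holds, then $\min_{h\in\mathcal{H}}\mathsf{R}(h)\le\epsilon/2$.
\end{lemma}

\begin{lemma}[Estimation error]\label{lem:estimate}
If Eq.~\eqref{eq:n} holds, then $\mathsf{R}(\hmix)\le\min_{h\in\mathcal{H}}\mathsf{R}(h)+\epsilon/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two lemmas give the error bound, so it remains to count $\G$. A subset of $[d]$ of size at most $m$ is a union of $\lceil m/\Lambda\rceil$ subsets of size at most $\Lambda$. There are $2\cdot4^r$ signed Pauli strings on $r$ qubits. Hence
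\[
|\G|\le|\CL|^{\lceil m/\Lambda\rceil}(2\cdot4^r)^{m+1}.
\]
Since $|\CL|\ge2^\Lambda$, this gives $\log|\G|=\mathcal{O}(r^2\eta^{-2}\log|\CL|)$. Finally, $r$, $M$ and $1/\eta$ are all $2^{\mathcal{O}(k/\epsilon)}$.
\end{proof}

\subsection{Approximation by small circuits (Proof of Lemma~\ref{lem:approx})}

We need two lemmas about an arbitrary elementary landscape. The first says that the short paths ending in a Lagrangian use few rotations, and that these rotations effectively act on few qubits.

\begin{lemma}[Pruning]\label{lem:prune}
Let $L$ be a Lagrangian, $r\ge2$ an integer and $\Lambda'>0$. There is a set $J\subseteq[d]$ with $|J|\le r\Lambda'$ such that
\begin{itemize}
\item[(i)] $\mu\{a:Q(a)\in L,\ |S(a)|\le\Lambda',\ S(a)\not\subseteq J\}\le5/\log_2r$;
\item[(ii)] the strings $G_l$ with $l\in J$ span a space of dimension at most $r$ modulo $L$.
\end{itemize}
\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
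For $0<\eta\le1/2$ there is an integer $k=\eta^{-\mathcal{O}(1/\eta)}$, depending only on $\eta$, for which one can find Lagrangians $L_1,\dots,L_k$ with
\[
\E_{a\sim\mu}\big[\langle Q(a)\rangle^2\,\one\{Q(a)\notin L_1\cup\dots\cup L_k\}\big]\le2\eta .
\]
If $\rho$ is a pure stabilizer state, $k=1$ suffices.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $q=1-\eta/\Lambda$ and $\Lambda'=\Lambda/\eta^2$. Then $1-q^\Lambda\le\eta$ and $q^{2\Lambda'}\le e^{-2/\eta}\le\eta$. Let $g$ be one of the elementary landscapes that make up $f$. Take $L_1,\dots,L_k$ from Lemma~\ref{lem:cover}, and for each $L_i$ take $J_i$ from Lemma~\ref{lem:prune}, so that $|J_i|\le m$. Define
\[
Y_i=\{a:Q(a)\in L_i,\ S(a)\subseteq J_i\},\qquad Y=Y_1\cup\dots\cup Y_k .
\]
A point outside $Y$ has $|S(a)|>\Lambda'$, or has $Q(a)$ outside all the $L_i$, or lies in one of the $k$ sets in Lemma~\ref{lem:prune}(i). Therefore
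\begin{equation}\label{eq:g-error}
\|D_qg-D_qg_Y\|^2=\E_a\big[\one\{a\notin Y\}\,q^{2|S(a)|}\langle Q(a)\rangle^2\big]\le\eta+2\eta+\frac{5k}{\log_2r}\le4\eta .
\end{equation}

Next we show that $g_{Y_i}\in\conv\G$, and that this stays true if $\rho$ is replaced by any other state while $L_i$ and $J_i$ are kept. By (b) and (c), $g_{Y_i}$ is a convex combination of landscapes with three properties: the input is a joint eigenstate of $L_i$, the rotation axes are $\pm G_l$ for $l\in J_i$, and the observable is $\pm P$.

Consider one of them. A Clifford change of basis maps its input to $|0^N\rangle$ and $L_i$ to the strings of $Z$ type. By Lemma~\ref{lem:prune}(ii), the $X$ parts of the axes then span at most $r$ dimensions. A CNOT circuit, which fixes $|0^N\rangle$, moves these $X$ parts onto the first $r$ qubits. (If $N<r$, add idle qubits.) The other qubits now stay in $|0\rangle$ for every $\bx$. Removing them turns each axis into a signed Pauli string on $r$ qubits, and the observable into such a string or zero. So this landscape belongs to $\G$.

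Now let $Y'$ be the intersection of a nonempty subfamily of the sets $Y_j$, containing $Y_i$ say. We obtain $g_{Y'}$ from $g_{Y_i}$ by applying (c) to the input for the other $L_j$, and (b) for the other $J_j$. Hence $g_{Y'}\in\conv\G$. By inclusion--exclusion, $g_Y\in2^k\conv\G=\mathcal{H}$, and by (a), $D_qg_Y\in\mathcal{H}$.

Since $\mathcal{H}$ is convex, Eq.~\eqref{eq:g-error} shows that $D_qf$ is within distance $2\sqrt\eta$ of $\mathcal{H}$. Moreover,
\[
\|f-D_qf\|^2\le(1-q^\Lambda)^2\|f_{\le\Lambda}\|^2+\|f-f_{\le\Lambda}\|^2\le\eta^2+\epsilon/4 .
\]
The distance from $f$ to $\mathcal{H}$ is thus at most $(\sqrt{0.2501}+0.2)\sqrt\epsilon<\sqrt{\epsilon/2}$.
\end{proof}

\subsection{Removing rotations of low influence (Proof of Lemma~\ref{lem:prune})}\label{sm:prune}

Fix a Lagrangian $L$ and let $A=\{a:Q(a)\in L\}$. Let
\[
H_t(a)=\tau_{G_d}^{a_d}\cdots\tau_{G_{t+1}}^{a_{t+1}}G_t
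\]
be the $t$-th axis propagated to the input. Since $[G_t,Q_{t-1}]=[G_t,Q_t]$, we have $s_t(a)=[H_t(a),Q(a)]$.

For $a\in A$ and $t,u\in S(a)$, write $t\sim u$ if
\[
[H_t(a),H_u(a)]=0\qquad\text{and}\qquad H_t(a)+H_u(a)\in L .
\]
This is an equivalence relation. Indeed, if $t\sim u\sim v$, then $H_t+H_v\in L$, and $0=[H_t+H_u,H_u+H_v]=[H_t,H_v]$ because elements of $L$ commute. We call the classes the \emph{blocks} at $a$, and write $\beta(a)$ for their number.

\begin{lemma}[Packing inequality]\label{lem:packing}
$\E_{a\sim\mu}[\one_A(a)\beta(a)]\le1$.
\end{lemma}

\begin{lemma}[Entropy inequality]\label{lem:entropy}
Let $l_1,\dots,l_w$ be any sequence in $[d]$. Let $X_j$ be the set of $a\in A$ for which $l_j$ is the first term of the sequence that lies in $S(a)$, and let $X_0$ be the rest of $A$. Then
\[
\sum_{j=0}^w\mu(X_j)\log_2\frac1{\mu(X_j)}\le3 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
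Start with $J=[d]$. As long as some $l\in J$ satisfies
\begin{equation}\label{eq:light}
\mu\{a\in A:|S(a)|\le\Lambda',\ l\in S(a)\subseteq J\}<1/r,
\end{equation}
remove it from $J$. When the process stops, the left-hand side is at least $1/r$ for every $l\in J$. Its sum over $l\in J$ is at most $\Lambda'$, so $|J|\le r\Lambda'$.

\smallskip
\noindent\underline{\textit{Property (i).}} Let $l_1,l_2,\dots$ be the removed indices in order, and define $X_j$ as in Lemma~\ref{lem:entropy}. The set in (i) is covered by the $X_j$ with $j\ge1$. Its intersection with $X_j$ is the set in Eq.~\eqref{eq:light} at step $j$, and so has mass at most $\min\{\mu(X_j),1/r\}$. For $0<z\le1$,
\[
\min\{z,1/r\}\log_2(er)\le z\log_2(e/z).
\]
This is immediate for $z\le1/r$, and follows for larger $z$ because the right-hand side is increasing. Summing over $j$ and using Lemma~\ref{lem:entropy} bounds the mass in (i) by $(3+\log_2e)/\log_2(er)\le5/\log_2r$.

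\smallskip
\noindent\underline{\textit{Property (ii).}} Consider the circuit that has only the rotations in $J$, and mark its objects with a prime. If $S(a)\subseteq J$, then $a|_J$ follows the same path in this circuit. Hence, for every $l\in J$,
\[
\mu'\{b\in A':l\in S'(b)\}\ge1/r .
\]
Let $Z_l=\spn\{G_u:u\in J,\ u>l\}$, and call $l\in J$ a \emph{pivot} if $G_l\notin L+Z_l$. The number of pivots is the dimension in (ii). We have $H'_l(b)\in G_l+Z_l$, and $H'_u(b)\in Z_l$ for $u>l$. So for a pivot $l$ and any $u>l$ we have $H'_l(b)+H'_u(b)\notin L$. A pivot in $S'(b)$ is therefore the largest element of its block, and $S'(b)$ contains at most $\beta'(b)$ pivots. Lemma~\ref{lem:packing}, applied to this circuit, gives $\#\{\text{pivots}\}/r\le\E[\one_{A'}\beta']\le1$.
\end{proof}

\subsection{Packing and entropy of Pauli paths (Proof of Lemmas~\ref{lem:packing} and~\ref{lem:entropy})}\label{sm:entropy}

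Flipping one bit of $S(a)$ leaves $A$, and flipping a second bit in the same block returns to $A$. This resembles the exchange property of symmetric matroids~\cite{bouchet}. We exploit it with a count modeled on the Hamming bound for codes, followed by the chain rule for entropy.

We first record the effect of flipping bits. Let $F=\{t_1<\dots<t_j\}$, let $e_F$ be its indicator vector, and write $H_t=H_t(a)$. By Eq.~\eqref{eq:conj}, replacing $a$ by $a+e_F$ multiplies $\tau_{G_d}^{a_d}\cdots\tau_{G_1}^{a_1}$ on the left by $\tau_{H_{t_j}}\cdots\tau_{H_{t_1}}$. The same holds for the product that defines $H_u$, with only the indices $t_i>u$.

Suppose now that $F\subseteq S(a)$ and that the $H_t$ with $t\in F$ commute pairwise. Then, for every $u\in[d]$,
\begin{align}
Q(a+e_F)&=Q(a)+\sum_{t\in F}H_t,\label{eq:flipQ}\\
H_u(a+e_F)&=H_u+\sum_{t\in F,\ t>u}[H_u,H_t]H_t,\label{eq:flipH}\\
s_u(a+e_F)&=s_u(a)+\sum_{t\in F,\ t<u}[H_u,H_t].\label{eq:flips}
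\end{align}
The third line is obtained by pairing the first two under $[\cdot,\cdot]$. In particular, $H_u$ and $s_u$ do not change if $H_u$ commutes with every $H_t$, $t\in F$.

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
It suffices to show that the map $(a,\Gamma)\mapsto a+e_{\max\Gamma}$ is injective on pairs with $a\in A$ and $\Gamma$ a block at $a$. Suppose that $b=a+e_t=a'+e_u$, where $t$ is the largest element of its block at $a$, and $u$ is the largest element of its block at $a'$. If $t=u$, the two pairs coincide, so assume $t\ne u$.

Flipping bit $t$ changes neither $s_t$ nor $H_t$, and likewise for $u$. Hence $t,u\in S(b)$. By Eq.~\eqref{eq:flipQ}, both $Q(b)+H_t(b)=Q(a)$ and $Q(b)+H_u(b)=Q(a')$ lie in $L$. Their sum $H_t(b)+H_u(b)$ is thus in $L$, and
\[
0=[Q(a),Q(a')]=s_t(b)+s_u(b)+[H_t(b),H_u(b)]=[H_t(b),H_u(b)] .
\]
By Eqs.~\eqref{eq:flipH} and~\eqref{eq:flips}, the values of $H_t,H_u,s_t,s_u$ are the same at $b$, $a$ and $a'$. So $t\sim u$ at both $a$ and $a'$. This gives $u\le t$ and $t\le u$, a contradiction.
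\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We show that a typical point of $X_j$ can be moved inside $X_j$ in all but a few directions, and deduce that $X_j$ is large.

\smallskip
\noindent\underline{\textit{Step I: blocks give affine subspaces of $A$.}} For a block $\Gamma$ at $a\in A$, let
\[
\mathcal{K}(a,\Gamma)=\{a+e_F:F\subseteq\Gamma,\ |F|\text{ even}\}.
\]
By Eq.~\eqref{eq:flipQ}, $\mathcal{K}(a,\Gamma)\subseteq A$. Let $a'\in\mathcal{K}(a,\Gamma)$. For $u\in\Gamma$ the values of $H_u$ and $s_u$ agree at $a$ and $a'$, so $\Gamma$ is contained in a block $\Gamma'$ at $a'$. Then $a\in\mathcal{K}(a',\Gamma')$, and the same argument places $\Gamma'$ inside a block at $a$. Hence $\Gamma'=\Gamma$. The pairs $(a,\Gamma)$ are therefore partitioned into sets of the form $\mathcal{K}\times\{\Gamma\}$.

\smallskip
\noindent\underline{\textit{Step II: the sets $X_j$ cut these subspaces into large pieces.}} By Eq.~\eqref{eq:flips}, every $s_l$ is an affine function on $\mathcal{K}=\mathcal{K}(a,\Gamma)$. Test $s_{l_1},s_{l_2},\dots$ in turn. On the affine subspace where the earlier tests gave $0$, each test is either constant or balanced. The nonempty sets $X_j\cap\mathcal{K}$ are thus affine subspaces of $\mathcal{K}$. Either there is only one, or their codimensions in $\mathcal{K}$ are $1,2,\dots,v,v$ for some $v\ge1$. The piece containing a uniform point of $\mathcal{K}$ therefore has mean codimension $0$ or $\sum_{i\le v}i2^{-i}+v2^{-v}<2$.

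Write the piece containing $a$ as $a+E(a,\Gamma)$, where $E(a,\Gamma)$ is a subspace of $\F_2^\Gamma$. Put
\[
\lambda(a)=\sum_{\text{blocks }\Gamma\text{ at }a}\big(|\Gamma|-\dim E(a,\Gamma)\big).
\]
Since $\dim\mathcal{K}=|\Gamma|-1$, each summand has mean at most $3$ over its set $\mathcal{K}$. By Step~I and Lemma~\ref{lem:packing},
\begin{equation}\label{eq:lambda}
\E[\one_A\lambda]\le3\,\E[\one_A\beta]\le3 .
\end{equation}

\smallskip
\noindent\underline{\textit{Step III: the chain rule.}} Fix a nonempty $X=X_j$. Call $t\in[d]$ \emph{free} at $a\in X$ in either of two cases:
\begin{itemize}
\item $t\notin S(a)$;
\item $t$ lies in a block $\Gamma$ and is the first nonzero coordinate of some vector of $E(a,\Gamma)$.
\end{itemize}
The number of first nonzero coordinates that occur in a subspace equals its dimension. So exactly $d-\lambda(a)$ coordinates are free at $a$.

For fixed $t$, define a map on the points of $X$ at which $t$ is free. In the first case add $e_t$, which stays in the same leaf. In the second case add the lexicographically least vector of $E(a,\Gamma)$ whose first nonzero coordinate is $t$. By Steps~I and~II, this stays in $X$ and changes neither $\Gamma$ nor $E(a,\Gamma)$. The map is therefore an involution that fixes $a_1,\dots,a_{t-1}$ and flips $a_t$.

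Let $a$ be uniform on $X$, and condition on $a_1,\dots,a_{t-1}$. If $t$ is free with conditional probability $z$, the involution shows that each value of $a_t$ has conditional probability at least $z/2$. By concavity of the binary entropy, $a_t$ then has conditional entropy at least $z$ bits. Summing over $t$ gives $\log_2|X|\ge d-\E[\lambda\mid X]$, that is,
\[
\mu(X)\log_2\frac1{\mu(X)}\le\E[\one_X\lambda].
\]
Summing over $j$ and applying Eq.~\eqref{eq:lambda} completes the proof.
\end{proof}

\subsection{Arbitrary initial states (Proof of Lemma~\ref{lem:cover})}

Lemma~\ref{lem:cover} is needed only for non-stabilizer inputs. It is a weak relative of a coloring conjecture of King \emph{et al.}~\cite{king}, whose sharp form is false~\cite{stempin}. We use it only as a tool and claim no novelty for it.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For a pure stabilizer state, $\langle Q\rangle$ vanishes outside one Lagrangian. In general, let $\nu$ be the least even integer above $1+4/\eta$. We claim that every probability distribution $(w_Q)$ supported on strings with $\langle Q\rangle^2\ge\eta$ gives mass at least $\eta^{\nu/2}/2$ to some commuting set.

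Let the state $\sigma$ maximize $\Psi(\sigma)=\sum_Qw_Q\Tr(\sigma Q)^\nu$. Suppose that some $R$ with $w_R>0$ has $z=\Tr(\sigma R)$ with $\eta/4\le z^2<1$. Measure $\sigma$ with the Kraus operators $\sqrt{(1\pm tR)/2}$, for a small $t>0$. The outcomes have probabilities $(1\pm tz)/2$.

If $Q$ commutes with $R$, its expectation is preserved on average. By convexity its mean $\nu$-th power does not decrease. For $Q=R$ it increases strictly, because the two new expectations $(z\pm t)/(1\pm tz)$ differ. If $Q$ anticommutes with $R$, its expectation is multiplied by $\sqrt{1-t^2}/(1\pm tz)$. Its mean $\nu$-th power is then multiplied by
\[
(1-t^2)^{\nu/2}\,\frac{(1+tz)^{1-\nu}+(1-tz)^{1-\nu}}2=1+\frac\nu2\big[(\nu-1)z^2-1\big]t^2+\mathcal{O}(t^4),
\]
which exceeds $1$ for small $t$. So one of the two outcomes has a larger value of $\Psi$, a contradiction.

Every $Q$ in the support thus has $\Tr(\sigma Q)^2=1$ or $\Tr(\sigma Q)^2<\eta/4$. The strings of the first kind commute. Their mass is at least $\Psi(\sigma)-(\eta/4)^{\nu/2}\ge\eta^{\nu/2}/2$, since $\Psi(\sigma)\ge\Psi(\rho)\ge\eta^{\nu/2}$. This proves the claim.

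Apply the claim repeatedly to the law of $Q(a)$, conditioned on $\langle Q(a)\rangle^2\ge\eta$ and on $Q(a)$ not yet being covered. Extend each commuting set to a Lagrangian. After $k=\lceil2\eta^{-\nu/2}\ln(1/\eta)\rceil$ rounds, the uncovered strings with $\langle Q\rangle^2\ge\eta$ have mass at most $\eta$. The strings with $\langle Q\rangle^2<\eta$ contribute at most $\eta$ more.
\end{proof}

\subsection{Estimation error of least squares (Proof of Lemma~\ref{lem:estimate})}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Put $\xi=\epsilon/(24\cdot3^KM^2)$. For $g,g'\in\G$, the variables $g(\bx)g'(\bx)$ and $3^{-K}y\,g(\bx)$ lie in $[-1,1]$, and there are at most $2|\G|^2$ of them. By Hoeffding's inequality and Eq.~\eqref{eq:n}, all their empirical means are within $\xi$ of their expectations, except with probability $4|\G|^2e^{-n\xi^2/2}\le\delta$.

Let $\hat{\mathcal{L}}(h)=\frac1n\sum_i\big(h(\bxi)^2-2\yi h(\bxi)\big)$. By Eq.~\eqref{eq:label}, its expectation is $\mathsf{R}(h)-\|f\|^2$. On the above event, expanding $h/M$ as a convex combination gives
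\[
\big|\hat{\mathcal{L}}(h)-\mathsf{R}(h)+\|f\|^2\big|\le(M^2+2\cdot3^KM)\,\xi\le\epsilon/8\qquad\text{for all }h\in\mathcal{H}.
\]
Since $\hmix$ minimizes $\hat{\mathcal{L}}$ to within $\epsilon/4$, its excess error is at most $\epsilon/4+2\cdot\epsilon/8=\epsilon/2$.
\end{proof}

\section{Optimality of the sample complexity (Proof of Theorem~\ref{thm:lower})}\label{sm:lower}

The lower bound is a standard application of Fano's inequality~\cite{cover} to a family of two-qubit circuits.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:lower}]
Let $\epsilon\le1/100$, $3\epsilon\le C\le\infty$, $p_X=p_Y$ and $0\le\gamma\le1/2$, and let $\Lambda$ be given by Eq.~\eqref{eq:Lambda} with $B=1$. A learner runs the processor $n$ times, each time choosing an input and a measurement of the output state on the basis of earlier outcomes. Suppose that it achieves $\mathsf{R}\le\epsilon$ with probability $2/3$ on every two-qubit processor with these noise parameters, with $O=X\otimes I$ and with $\E\|\nabla f\|_2^2\le C$. Then $n\ge\ln|\CL|/(600\epsilon)$.
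\end{theorem-non}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=\sqrt{5\epsilon}$ and
\[
u=\min\Big\{d,\ \frac{2C}{\theta^2},\ \frac{\ln(1/\theta)}{\gamma\ln4}\Big\}\ge1,\qquad w=\lfloor u\rfloor .
\]
Since $2/\sqrt\epsilon\le\theta^{-2}$, we have $\Lambda\le\lceil10u\rceil\le20w$. Every vector of $\CL$ is thus a sum of $20$ vectors of $\mathfrak{C}(w)$, so $|\CL|\le|\mathfrak{C}(w)|^{20}$.

Take a nonzero $\bomega\in\mathfrak{C}(w)$ and $j\in\{0,1,2,3\}$. Start from $|+\rangle\langle+|\otimes I/2$ and apply the phase gate $j$ times to the first qubit. If $\omega_l=0$, let rotation $l$ act on the second qubit. Otherwise let it act on the first qubit, conjugated by $X$ when $\omega_l=-1$. (A final $X$ can be dropped, as it commutes with $O$.) The noise shrinks the Bloch vector of the first qubit to length $(1-\gamma)^{\|\bomega\|_0}\ge4^{-\gamma w}\ge\theta$. Choose one of the arbitrary Pauli channels to be a dephasing channel that brings this length to exactly $\theta$, and let the others be trivial. Then
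\[
f(\bx)=\theta\cos(\bomega\cdot\bx+j\pi/2),\qquad\E\|\nabla f\|_2^2\le\theta^2w/2\le C .
\]

This yields $\mathcal{N}=2(|\mathfrak{C}(w)|-1)\ge\max\{4,|\mathfrak{C}(w)|\}$ distinct functions, and we fix one circuit for each. Any two of the functions are orthogonal or opposite, so they are at distance at least $\theta>2\sqrt\epsilon$. The learner therefore identifies a uniformly random one of them with probability $2/3$. By Fano's inequality, its data carry at least $\frac23\ln\mathcal{N}-\ln2\ge\frac16\ln\mathcal{N}$ nats of information about the target.

For every target and input, the output state has relative entropy at most $\ln(1+\theta^2)\le5\epsilon$ with respect to $I/4$. By data processing, each run adds at most $5\epsilon$ nats, conditionally on the past. Hence $5\epsilon n\ge\frac16\ln|\mathfrak{C}(w)|\ge\frac1{120}\ln|\CL|$.
\end{proof}

\section{Learnability of the predictive surrogate $\hth$ (Proof of Theorem~\ref{thm:threshold})}\label{sm:threshold}

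We combine the tree structure of Ref.~\cite{lowesa} with the thresholding argument of Ref.~\cite{ei}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In Eq.~\eqref{eq:expansion}, a leaf with $|S|\le\Lambda$ contributes a coefficient of modulus at most $2^{-|S|/2}\le2^{\Lambda/2}2^{-|S|}$ in the basis $\phi_{\bomega}$. The masses $2^{-|S|}$ of the leaves sum to $1$. By convexity,
\[
\sum_{\bomega\in\CL}|\hat f_{\bomega}|\le2^{\Lambda/2}.
\]

Put $\xi=2^{-\Lambda/2}\epsilon/4$, so that the threshold is $2\xi$. The variable $y\,\phi_{\bomega}(\bx)$ has mean $\hat f_{\bomega}$, variance at most $9^K$, and modulus at most $3^K2^{\Lambda/2}\le9^K/\xi$. By Bernstein's inequality, $n=\mathcal{O}(9^K\xi^{-2}\log(|\CL|/\delta))$ examples ensure $|b_{\bomega}-\hat f_{\bomega}|\le\xi$ for all $\bomega\in\CL$, with probability $1-\delta$.

On this event, a kept frequency has $|\hat f_{\bomega}|>\xi$ and squared error at most $\xi^2\le\xi|\hat f_{\bomega}|$. A discarded frequency has $|\hat f_{\bomega}|\le3\xi$ and squared error at most $3\xi|\hat f_{\bomega}|$. Together with Eq.~\eqref{eq:tail}, this gives $\mathsf{R}(\hth)\le3\xi\,2^{\Lambda/2}+\epsilon/4=\epsilon$.
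\end{proof}

\section{Computational time for training and prediction}\label{sm:time}

We count arithmetic operations after the labels have been computed.

\smallskip
\noindent\underline{\textit{Training time.}} A function in $\G$ is evaluated by simulating $r$ qubits, in $m2^{\mathcal{O}(r)}$ operations. The empirical loss is a convex quadratic on $\mathcal{H}$ with curvature constant at most $8M^2$. After $j$ steps, the Frank--Wolfe method is therefore within $16M^2/(j+2)$ of the minimum, and its iterate combines at most $j+1$ elements of $\G$~\cite[Theorem~1]{jaggi}. So $\mathcal{O}(M^2/\epsilon)$ steps suffice, each of which scans the small circuits once. At fixed accuracy, $\hmix$ is trained in $n|\CL|^{\mathcal{O}(1)}$ operations, where the exponent depends on the accuracy. Training $\hth$ takes $\mathcal{O}(n\Lambda|\CL|)$ operations at any accuracy.

\smallskip
\noindent\underline{\textit{Prediction time.}} The trained $\hmix$ consists of $\mathcal{O}(M^2/\epsilon)$ small circuits. At fixed accuracy it therefore depends on $\mathcal{O}(\Lambda)$ angles and is evaluated in $\mathcal{O}(\Lambda)$ operations, independently of $d$ and $N$. On the event in SM~\ref{sm:threshold}, $\hth$ has at most $2^{\Lambda/2}/\xi=4\cdot2^\Lambda/\epsilon$ terms, each evaluated in $\mathcal{O}(\Lambda)$ operations.

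\begin{thebibliography}{99}

\bibitem{du} Y.~Du, M.-H.~Hsieh, and D.~Tao, Efficient learning for linear properties of bounded-gate quantum circuits, Nat. Commun. \textbf{16}, 3790 (2025); arXiv:2408.12199.

\bibitem{liao} W.-Y.~Liao, Y.~Du, X.~Wang, T.-C.~Tian, Y.~Luo, B.~Du, D.~Tao, and H.-L.~Huang, Demonstration of efficient predictive surrogates for large-scale quantum processors, Nat. Commun. \textbf{17}, 4731 (2026); arXiv:2507.17470.

\bibitem{fontana-cs} E.~Fontana, I.~Rungger, R.~Duncan, and C.~C\^{\i}rstoiu, Efficient recovery of variational quantum algorithms landscapes using classical signal processing, arXiv:2208.05958.

\bibitem{schreiber} F.~J.~Schreiber, J.~Eisert, and J.~J.~Meyer, Tomography of parametrized quantum states, arXiv:2407.12916.

\bibitem{wang} X.~Wang, Y.~Du, and D.~Tao, Learnable yet not simulable: a quantum resource theory of learning models, arXiv:2608.02325.

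\bibitem{shadow} H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{lowesa} E.~Fontana, M.~S.~Rudolph, R.~Duncan, I.~Rungger, and C.~C\^{\i}rstoiu, Classical simulations of noisy variational quantum circuits, arXiv:2306.05400.

\bibitem{nemkov} N.~A.~Nemkov, E.~O.~Kiktenko, and A.~K.~Fedorov, Fourier expansion in variational quantum algorithms, Phys. Rev. A \textbf{108}, 032406 (2023).

\bibitem{angrisani} A.~Angrisani, A.~Schmidhuber, M.~S.~Rudolph, M.~Cerezo, Z.~Holmes, and H.-Y.~Huang, Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.

\bibitem{lu} Y.~Lu, X.~Wang, Y.-H.~Lin, A.~Xiang, T.~Huang, Y.~Wu, Y.~Xiao, and Y.~Du, Near-optimal learning of observable dynamics in digital quantum simulation, arXiv:2612.06634.

\bibitem{friedgut} E.~Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica \textbf{18}, 27 (1998).

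\bibitem{ei} A.~Eskenazis and P.~Ivanisvili, Learning low-degree functions from a logarithmic number of random queries, arXiv:2109.10162.

\bibitem{eis} A.~Eskenazis, P.~Ivanisvili, and L.~Streck, Low-degree learning and the metric entropy of polynomials, arXiv:2203.09659.

\bibitem{bouchet} A.~Bouchet, Greedy algorithm and symmetric matroids, Math. Program. \textbf{38}, 147 (1987).

\bibitem{king} R.~King, D.~Gosset, R.~Kothari, and R.~Babbush, Triply efficient shadow tomography, PRX Quantum \textbf{6}, 010336 (2025).

\bibitem{stempin} J.~Stempin, S.~Llorens, and F.~Huber, Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography, arXiv:2608.20113.

\bibitem{cover} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{jaggi} M.~Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, in \emph{Proceedings of the 30th International Conference on Machine Learning} (2013), p.~427.

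\end{thebibliography}

\end{document}
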